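# ON THE ASYMPTOTIC NORMALITY OF SEQUENTIAL DENSITY ESTIMATORS WHEN THE SAMPLE SIZE CONVERGES ONLY IN LAW

Claude

*Autonomous unpublished manuscript*

#### Abstract

Isogai proved that a recursive kernel estimator $f_{N(t)}(x)$ of a density $f$ is asymptotically normal if $N(t)/\pi(t)$ converges in probability to a positive discrete random variable. Keeping his regularity conditions, we consider stationary sampling rules for which a later start never gives an earlier finish. These include the number of arrivals in $(0,t]$ when the waiting times are jointly stationary with the data. We show that convergence *in law* of $N(t)/\pi(t)$ to a distribution $\nu$ on $(0,\infty)$ implies asymptotic normality for all such rules if and only if $\nu$ dominates no positive multiple of Lebesgue measure on an interval. In particular it suffices for every discrete $\nu$. For a renewal process of given law, asymptotic normality holds under every stationary coupling with the data if and only if Isogai's condition holds. The counterexamples are ergodic and use stopping times. They are built for the given $f$ and $x$, and fail along a sequence of times.

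## 1. Introduction

Let $X_j$, $j\in\mathbb Z$, be independent random vectors with a common density $f$ on $\mathbb R^p$. For a kernel $K$, bandwidths $h_n$ and a constant $a\in(0,1]$, define $f_0=K$ and

$$f_n(x)=\Big(1-\frac an\Big)f_{n-1}(x)+\frac an K_n(x,X_n),\qquad K_n(x,y)=h_n^{-p}K\Big(\frac{x-y}{h_n}\Big).$$

Following Carroll [4] and Rényi [11], Isogai [8] proved that $(N(t)h_{N(t)}^p)^{1/2}(f_{N(t)}(x)-f(x))$ is asymptotically normal under his *Condition A*: for some numbers $\pi(t)\to\infty$, the ratio $N(t)/\pi(t)$ converges in probability to a positive discrete random variable $\theta$.

For sums, discreteness was removed by Blum, Hanson and Rosenblatt [3]; see Aldous [2] for the general theory. Isogai [9] later enlarged the class of sample sizes for density estimators. To our knowledge, the theorems that allow general dependence between sample size and data require either convergence in probability, or joint convergence of the index and the underlying process (see Durrett and Resnick [5]). Convergence in law alone is insufficient, even when $\theta$ takes two values.

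The sample size that motivates [8], however, is the number of observations arriving in $(0,t]$. With positive waiting times $\tau_j$, it is

$$N(t)=\max\{n\ge0:T_n\le t\},\qquad T_n=\tau_1+\dots+\tau_n. \tag{1.1}$$

Suppose that $(X_j,\tau_j)$ is stationary, with any dependence between waiting times and data. If it is also ergodic, Condition A forces $\theta$ to be constant. Yet every distribution on $(0,\infty)$ occurs as a limit in law, by a theorem of Aaronson and Weiss [1].

The aim of this paper is to determine how far Condition A can be weakened in this setting. Discreteness turns out to matter: it allows convergence in probability to be replaced by convergence in law. Theorem 1 identifies exactly the limit laws for which this replacement is valid, over a class of rules containing (1.1). Theorem 2 shows that no weakening is possible for renewal processes coupled with the data in an unknown stationary way. Theorem 3 gives the exact answer in terms of a regularly varying norming $\pi$.

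Section 2 contains the auxiliary results and Section 3 the theorems. The renewal counterexample is constructed in the Appendix.

## 2. Auxiliary Results

We keep the assumptions of [8] throughout. The kernel is bounded, Borel measurable and integrable, with

$$\int K=1,\quad \int uK(u)\,du=0,\quad \int\|u\|^2|K(u)|\,du<\infty,\quad \lim_{\|u\|\to\infty}\|u\|^pK(u)=0 .$$

The density has bounded continuous second partial derivatives, and is therefore bounded. The point $x$ is fixed, with $f(x)>0$. The bandwidths are positive and nonincreasing, tend to zero, and satisfy:

- (H1) $nh_n^p\uparrow\infty$;
- (H2) $n^{1-2a}h_n^p\to0$;
- (H3) $n^{1-2a}h_n^p\sum_{j\le n}j^{2a-2}h_j^{-p}\to\beta\in(0,\infty)$;
- (H4) $(n^{1-2a}h_n^p)^{3/2}\sum_{j\le n}j^{3a-3}h_j^{-2p}\to0$;
- (H5) $(n^{1-2a}h_n^p)^{1/2}\sum_{j\le n}j^{a-1}h_j^2\to0$;
- (H6) $h_n/h_m\to1$ as $n/m\to1$.

For example, one may take $h_n=n^{-r/p}$ with $\max\{p/(p+4),1-2a\}<r<1$. The letters $C,C_1,\dots$ denote positive constants. By (H1) and monotonicity,

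$$i/n\le h_n^p/h_i^p\le1\qquad(i\le n). \tag{2.1}$$

Put $\sigma^2=a^2\beta f(x)\int K^2$, $Z_0=0$ and

$$Z_n=\sigma^{-1}(nh_n^p)^{1/2}(f_n(x)-f(x)).$$

Let $\gamma_n=\prod_{j=2}^n(1-a/j)$ and $c_n=a/(n\gamma_n)$, so that $c_n\sim Cn^{a-1}$. Set

$$M_n=\sum_{i=1}^nc_i\{K_i(x,X_i)-EK_i(x,X_i)\},\qquad s_n^2=1+EM_n^2,$$

$$G_n=M_n/s_n,\qquad d_n=1-s_n/s_{n+1}.$$

Since $h_n^p\operatorname{Var}K_n(x,X_n)\to f(x)\int K^2$, conditions (H2) and (H3) give $s_n^2\sim\beta nc_n^2h_n^{-p}f(x)\int K^2$. Consequently

$$d_n\sim\frac1{2\beta n},\qquad \frac{s_n}{s_m}\to y^{1/(2\beta)}\quad\text{if } m\to\infty,\ \frac nm\to y\in(0,\infty), \tag{2.2}$$

and, up to constant factors,

$$c_i/s_n\asymp(nh_n^p)^{1/2}\,i^{a-1}n^{-a}\qquad(1\le i\le n). \tag{2.3}$$

As $f_n(x)-Ef_n(x)=\gamma_nM_n$, Proposition 2.4 of [8] and its proof give

$$G_n\xrightarrow{L}N(0,1),\qquad Z_n=(1+o(1))G_n+o(1), \tag{2.4}$$

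with nonrandom $o(1)$ terms. Thus $Z_N$ and $G_N$ have the same limit laws whenever $N\to\infty$ in probability.

LEMMA 2.1. *For $1\le m\le m'\le2m$,*

$$E\max_{m\le n\le m'}(G_n-G_m)^2\le C(m'/m-1).$$

PROOF. We have $|G_n-G_m|\le|M_n-M_m|/s_m+(1-s_m/s_{m'})|G_m|$. By (2.2), $s_{m'}^2/s_m^2-1\le C(m'/m-1)$. Apply Doob's inequality. ∎

From now on the probability space carries an invertible measure-preserving map $S$ with $X_j\circ S=X_{j+1}$. It may carry further random variables, and $S$ need not be ergodic.

The next lemma replaces the mixing lemma of Rényi used in [8]. Asymptotic invariance is a familiar source of asymptotic independence (Eagleson [6]). The device of squaring a reflected walk is Kingman's [10].

LEMMA 2.2. *If $Y$ is a square integrable function of $X_1,\dots,X_m$, then for every event $A$,*

$$\operatorname{Cov}(Y,1_A)^2\le\operatorname{Var}(Y)\,P(A\triangle S^{-m}A).$$

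PROOF. Assume $EY=0$ and $EY^2=1$, and put $\delta=P(A\triangle S^{-m}A)$. The variables $Y_i=Y\circ S^{im}$ are independent. Fix $b>0$. Let $W_0=0$, let $W_i$ be the point of $[-b,b]$ nearest to $W_{i-1}+Y_i$, and put $Q_i=W_{i-1}+Y_i-W_i$. Since $W_iQ_i=b|Q_i|$,

$$(W_{i-1}+Y_i)^2\ge W_i^2+2b|Q_i|.$$

Taking expectations and summing gives $\sum_{i=1}^nE|Q_i|\le n/(2b)$.

Let $J_i=1_A\circ S^{im}-\frac12$, so that $E|J_{i+1}-J_i|=\delta$. Summation by parts yields

$$n|E(Y1_A)|=\Big|E\sum_{i=1}^nJ_i(W_i-W_{i-1}+Q_i)\Big|\le\frac b2+nb\delta+\frac n{4b}.$$

Divide by $n$, let $n\to\infty$, and take the infimum over $b$. ∎

LEMMA 2.3. *Let $N$ be integer-valued with $N\circ S\ge N-1$, and let $A=\{N\ge n\}$. Then*

$$P(A\triangle S^{-m}A)\le2mP(N=n).$$

PROOF. The event $A\setminus S^{-1}A$ is contained in $\{N=n\}$. The event $S^{-1}A\setminus A$ has the same probability as $A\setminus S^{-1}A$, because $S$ preserves $P$. This is the case $m=1$, and the triangle inequality gives the rest. ∎

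PROPOSITION 2.4. *Let $N=N(t)$ be nonnegative integer-valued, let $\pi=\pi(t)\to\infty$, and put $m=[\pi]$. Suppose that $N/\pi$ converges in law to a distribution $\nu$ on $(0,\infty)$, and that*

$$(N\circ S^m-N)/\pi\xrightarrow{P}0. \tag{2.5}$$

*Then*

$$(N/\pi,\;Z_N)\xrightarrow{L}\nu\otimes N(0,1). \tag{2.6}$$

PROOF. Let $\phi$ be bounded and Lipschitz, with standard normal mean $\bar\phi$. Fix continuity points $0<u<v$ of $\nu$ and $\varepsilon\in(0,1)$. Choose continuity points $u=l_0<\dots<l_k=v$ with $l_i/l_{i-1}<1+\varepsilon$, and set

$$n_i=[l_i\pi],\qquad A_i=\{n_{i-1}<N\le n_i\},\qquad O_i=\max_{n_{i-1}\le n\le n_i}|G_n-G_{n_{i-1}}|.$$

Fix an integer $L>v$. By (2.5),

$$P(A_i\triangle S^{-Lm}A_i)\le LP(A_i\triangle S^{-m}A_i)\to0.$$

For large $t$, both $O_i$ and $G_{n_{i-1}}$ are functions of $X_1,\dots,X_{Lm}$. Lemmas 2.1 and 2.2 and (2.4) therefore give

$$E[\phi(G_{n_{i-1}});A_i]=\bar\phi P(A_i)+o(1),\qquad E[O_i;A_i]\le C\varepsilon^{1/2}P(A_i)+o(1).$$

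On $A_i$ we have $|\phi(G_N)-\phi(G_{n_{i-1}})|\le CO_i$. Summing over $i$ and then letting $\varepsilon\to0$, we obtain

$$E[\phi(G_N);\,u<N/\pi\le v]\to\bar\phi\,\nu((u,v]).$$

This proves (2.6). ∎

Both counterexamples use the following random variable. Let $\xi_1,\dots,\xi_\ell$ be independent Bernoulli variables with mean $q\in(0,1)$, and let $U$ be an independent uniform variable on $(0,1)$. Their *coin of mean* $\rho\in(0,1)$ is

$$I=1\{\xi_1+\dots+\xi_\ell+U>z\},$$

where $z$ is chosen so that $EI=\rho$.

LEMMA 2.5. *Put $\kappa=\operatorname{Cov}(\xi_1,I)/\operatorname{Var}\xi_1$. If $Y$ is integrable and $(Y,\xi_i)$ is independent of $(U,(\xi_j)_{j\ne i})$, then*

$$\operatorname{Cov}(Y,I)=\kappa\operatorname{Cov}(Y,\xi_i).$$

*If $q\to0$, $\ell q\to\infty$ and $\rho$ stays in a compact subset of $(0,1)$, then $\liminf\kappa(\ell q)^{1/2}>0$.*

PROOF. The first assertion follows from $E(I\mid Y,\xi_i)=\rho+\kappa(\xi_i-q)$. If $B$ is the standardized sum of the $\xi_j$, then $\kappa\{\ell q(1-q)\}^{1/2}=E(BI)$. Along a subsequence with $\rho\to\rho_0$, the central limit theorem and $EB^2=1$ show that $E(BI)$ tends to the integral of a standard normal variable over its upper tail of probability $\rho_0$. This is positive. ∎

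## 3. Main Results

DEFINITION. Nonnegative integer-valued random variables $N(t)$ satisfy *Condition B with limit $\nu$* if $\nu$ is a distribution on $(0,\infty)$,

$$N(t)\circ S\ge N(t)-1\quad\text{a.s. for every } t, \tag{3.1}$$

and $N(t)/\pi(t)\xrightarrow{L}\nu$ for some numbers $\pi(t)\to\infty$. Here $t$ may tend to infinity through any unbounded set of positive numbers.

Inequality (3.1) says that the same rule, started one observation later, does not finish at an earlier observation. It holds for (1.1) whenever the waiting times are *stationary*, meaning that $\tau_j\circ S=\tau_{j+1}$. It also holds for rules that stop as soon as some block of consecutive observations has a prescribed property, such as inverse sampling, scan rules and cumulative sum rules.

We call stationary waiting times *ergodic* if $(X_j,\tau_j)$ is ergodic. We call them *predictable* if, for every $n$, $X_{n+1}$ is independent of

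$$\mathcal F_n=\sigma(X_j,\tau_{j+1}:j\le n).$$

In that case (1.1) is a stopping time for $(\mathcal F_n)$.

DEFINITION. A distribution $\nu$ has a *uniform component* if there are $\lambda>0$ and a nondegenerate interval such that $\nu(B)\ge\lambda\operatorname{Leb}(B)$ for all Borel subsets $B$ of that interval.

Discrete laws, singular continuous laws and laws with nowhere dense support have no uniform component. A law whose density is continuous and positive at some point has one.

THEOREM 1. *Let $\nu$ be a distribution on $(0,\infty)$.*

(i) *If $\nu$ has no uniform component, then Condition B with limit $\nu$ implies (2.6). In particular,*

$$(N(t)h_{N(t)}^p)^{1/2}(f_{N(t)}(x)-f(x))\xrightarrow{L}N(0,\sigma^2).$$

(ii) *If $\nu$ has a uniform component, there are stationary, ergodic, predictable waiting times and $t_k\to\infty$ such that the counts $N(t_k)$ satisfy Condition B with limit $\nu$, while $Z_{N(t_k)}$ is tight and each of its limit laws has negative mean.*

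PROOF OF (i). For any $0<u<v$,

$$\pi\min_{u\pi\le n\le v\pi}P(N=n)\to0. \tag{3.2}$$

Otherwise the left side would exceed some $\lambda>0$ along a sequence. For every closed interval $B\subset[u,v]$ we would then have $\nu(B)\ge\limsup P(N/\pi\in B)\ge\lambda\operatorname{Leb}(B)$, and $\nu$ would have a uniform component.

Fix $\varepsilon>0$ and an integer $k$. By (3.2), choose integers $n_i\in[i\varepsilon\pi,(i+1)\varepsilon\pi]$, $1\le i\le k$, with $\pi P(N=n_i)\to0$. Put $m=[\pi]$. If $N$ and $N\circ S^m$ are both at most $k\varepsilon\pi$ and differ by more than $2\varepsilon\pi$, then for some $i$ exactly one of them is at least $n_i$. Hence, by Lemma 2.3,

$$P(|N\circ S^m-N|>2\varepsilon\pi)\le2P(N>k\varepsilon\pi)+2m\sum_{i=1}^kP(N=n_i).$$

Letting $t\to\infty$ and then $k\to\infty$ proves (2.5), and Proposition 2.4 applies. ∎

PROOF OF (ii). Multiplying $\pi$ by a constant rescales $\nu$. We may therefore assume that $\nu\ge w\operatorname{Leb}$ on $[m-2,m+1]$, for an integer $m\ge4$ and some $w\in(0,1)$. Let $\nu_1$ have density $\frac14,\frac12,\frac14$ on the three successive unit intervals of $[m-2,m+1]$. Then

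$$\nu=w\nu_1+(1-w)\nu_0$$

for a distribution $\nu_0$ on $(0,\infty)$. Choose $R$ with $\int_{\|u\|>R}|K|\le\frac14$.

*Construction.* Put $\ell_k=2^{k^2}$. Let $V$ be a Haar-distributed dyadic integer, independent of the data, with $V\circ S=V-1$. At level $k\ge1$, divide $\mathbb Z$ into *blocks* of length $\ell_k$, starting at the points congruent to $V$ modulo $\ell_k$. In the same way, divide $\mathbb Z$ into *periods* of length $2^k\ell_k$.

All further randomization comes from an independent i.i.d. sequence of auxiliary arrays indexed by $\mathbb Z$. A block or period uses the array at its first site, and different choices use independent entries.

Fix $k$ and write $\ell=\ell_k$. Number the starting points $v_i$ of the blocks so that $v_0\le0<v_1$. Let $I_i$ be the coin of mean $\frac12$ formed from

$$\xi_j=1\{\|X_j-x\|\le Rh_\ell\},\qquad v_{i-1}\le j<v_i.$$

(If necessary, discard finitely many levels so that $0<E\xi_j<1$.) Independently for each period, define weights $\omega_{kj}\ge0$ at its sites as follows.

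- With probability $w$, the period is of the first kind. Put $\omega_{kj}=(1+I_{i-1}-I_i)/(m-\frac12)$ if $j=v_i$, and $\omega_{kj}=0$ at the other sites.
- Otherwise it is of the second kind, and receives a mark $y$ with law $\nu_0$. Put $\omega_{kj}=\chi_{kj}/(ky)$, where the $\chi_{kj}$ are independent Bernoulli variables with mean $k/\ell$.

Choose $t_k\uparrow\infty$ inductively so that

$$P\Big\{\sum_{j=1}^{k\ell_k}\Big(1+\sum_{i<k}t_i\omega_{ij}\Big)>\frac{t_k}k\Big\}\le\frac1k,$$

and set

$$\tau_j=1+\sum_kt_k\omega_{kj}.$$

Since $P(\omega_{kj}\ne0)\le k/\ell_k$, the sum has finitely many nonzero terms almost surely. The construction commutes with $S$. The underlying system is the product of an i.i.d. shift and an ergodic rotation, so it is ergodic. The variable $\tau_j$ uses no observation with index $j$ or greater, so the waiting times are predictable.

*The law of the count.* We have $k\ell_k\sum_{i>k}i/\ell_i\to0$. Thus, with probability tending to one, $[1,k\ell]$ lies in a single period and

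$$0\le T_n/t_k-\sum_{j=1}^n\omega_{kj}\le1/k\qquad(1\le n\le k\ell). \tag{3.3}$$

Suppose the period containing $1$ is of the second kind. The law of large numbers and (3.3) give $N(t_k)/\ell-y\to0$ in probability. The mark is independent of the data. By Lemma 2.1 and (2.4), $G_{N(t_k)}$ therefore has conditional limit law $N(0,1)$.

Suppose it is of the first kind. The weights from $1$ to $v_i$ add up to $(i+I_0-I_i)/(m-\frac12)$, which differs from $1$ by at least $1/(2m-1)$. With $r=m-I_0$, this sum first exceeds $1$ when $i=r+I_r$. By (3.3), with conditional probability tending to one, $N(t_k)$ equals

$$N^*=v_r-1+\ell I_r.$$

The pair $(N^*,G_{N^*})$ is independent of the kind of the period. The variables $v_1,I_0,I_r$ are independent, and $v_1$ is uniform on $\{1,\dots,\ell\}$. Hence $N^*/\ell\xrightarrow{L}\nu_1$. The two cases together give $N(t_k)/\ell_k\xrightarrow{L}\nu$.

*The bias.* Condition on $V$ and $I_0$, which are independent of $X_1,X_2,\dots$. Then $n=v_r-1$ is fixed and $2\ell\le n<m\ell$. The coin $I_r$ uses $X_{n-\ell+1},\dots,X_n$. By independence of the later observations and Lemma 2.5,

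$$EG_{N^*}=E[I_r(G_{n+\ell}-G_n)]=-\Big(1-\frac{s_n}{s_{n+\ell}}\Big)\frac\kappa{s_n}\sum_{i=n-\ell+1}^nc_i\operatorname{Cov}(K_i(x,X_i),\xi_i). \tag{3.4}$$

Since $h_i\le h_\ell$ in this sum, uniformly in $i$ and for large $k$,

$$\operatorname{Cov}(K_i(x,X_i),\xi_i)=f(x)\int_{\|u\|\le Rh_\ell/h_i}K(u)\,du+o(1)\ge f(x)/2.$$

Also $E\xi_i\asymp h_\ell^p$, so $\kappa\ge C(\ell h_\ell^p)^{-1/2}$. Now (2.1)–(2.3) bound (3.4) above by a negative constant, uniformly in the conditioning.

Finally, $EG_{N^*}^2\le2$. Thus $G_{N(t_k)}$ is tight, and each of its limit laws is a mixture, with weights $1-w$ and $w$, of $N(0,1)$ and a law with negative mean. ∎

REMARK. Inequality (3.1) cannot be dropped from (i). For $N=n+n1\{G_n>0\}$, the ratio $N/n$ has a two-point limit law, but $EG_N=-(1-s_n/s_{2n})EG_n^+$ has a negative limit and $EG_N^2\le2$.

REMARK. Part (i) covers cases that no condition of convergence in probability reaches. If (3.1) holds and $N(t)/\pi(t)\to\theta$ in probability, then $\theta\circ S\ge\theta$. Hence $\theta$ is invariant, and it is constant if $S$ is ergodic. On the other hand, Theorem 2 of [1], applied to the shift of the data, gives for every positive random variable $Y$ waiting times that are stationary functions of the data, with $T_n/b(n)\xrightarrow{L}Y$ and $b$ regularly varying of index one. Then $N(t)/b^{-1}(t)\xrightarrow{L}1/Y$.

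We turn to renewal sampling. For a distribution $F$ on $(0,\infty)$, put $\bar F=1-F$ and $\mu(t)=\int_0^t\bar F(u)\,du$.

THEOREM 2. *Fix $F$, and consider all stationary waiting times that are independent of one another, though not necessarily of the data, and have distribution $F$. The following are equivalent.*

(a) *$Z_{N(t)}\xrightarrow{L}N(0,1)$ as $t\to\infty$ for all such waiting times.*

(b) *$t\bar F(t)/\mu(t)\to0$.*

(c) *The renewal process $N(t)$ satisfies Condition A.*

*If (b) fails, such waiting times can be chosen ergodic and predictable so that, along some $t_k\to\infty$, $Z_{N(t_k)}$ is tight and each of its limit laws has positive mean.*

PROOF. The implication (b) ⇒ (c) is the classical weak law for positive variables (Feller [7], Section VII.7), whose proof we recall. Put $\pi(t)=t/\mu(t)$, which tends to infinity, and $n=[y\pi(t)]$ with $y>0$. Under (b), $n\bar F(t)\to0$. The sum $\sum_{j=1}^n\min(\tau_j,t)$ has mean asymptotic to $yt$ and variance at most

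$$2n\int_0^tu\bar F(u)\,du=o(t^2).$$

Hence $T_n/t\to y$ in probability for every $y$, and $N(t)/\pi(t)\to1$ in probability.

The implication (c) ⇒ (a) is the theorem of [8]. The last assertion, which gives (a) ⇒ (b), is proved in the Appendix. ∎

THEOREM 3. *Let $\pi$ be nondecreasing, unbounded and regularly varying of index $\alpha\in[0,1]$, and let $t\to\infty$ through all positive numbers.*

(i) *Suppose $\alpha=1$. For any stationary waiting times, convergence in law of $N(t)/\pi(t)$ to any distribution $\nu$ on $(0,\infty)$ implies (2.6).*

(ii) *Suppose $\alpha<1$. There are stationary, ergodic, predictable waiting times such that $N(t)/\pi(t)$ converges in law to a distribution on $(0,\infty)$, but $Z_{N(t)}$ does not converge in law to $N(0,1)$.*

PROOF. (i) We use the asymptotic linearity of $T_n$ under norming of index one, which is noted in [1]. Put $W_n=\pi(t)T_n/(nt)$, and let $\theta$ have law $\nu$. If $n/\pi(t)\to y\in(0,\infty)$, then for all but countably many $c>0$,

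$$P(T_n\le ct)=P(N(ct)\ge n)\to P(c\theta\ge y).$$

Thus $W_n\xrightarrow{L}1/\theta$, whatever the value of $y$.

For two such sequences $n,n'$, put $\lambda=n/(n+n')$, which has a limit in $(0,1)$. Then

$$W_{n+n'}=\lambda W_n+(1-\lambda)W_{n'}\circ S^n.$$

The three variables have the same limit law, so

$$E\{\lambda e^{-W_n}+(1-\lambda)e^{-W_{n'}\circ S^n}-e^{-W_{n+n'}}\}\to0.$$

By tightness and strict convexity, the differences between the three variables tend to zero in probability. Exchanging $n$ and $n'$ shows that $W_n-W_{n'}\to0$ in probability as well. In particular, with $m=[\pi]$,

$$W_m\circ S^m-W_m\xrightarrow{P}0,\qquad T_{[y\pi]}/t-yW_m\xrightarrow{P}0\quad(y>0).$$

The sums $T_n$ increase with $n$, and $W_m$ is tight in $(0,\infty)$. Applying the second relation on a fine finite grid of values of $y$ gives $N/\pi-1/W_m\to0$ in probability. The first relation then gives (2.5), and Proposition 2.4 applies.

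(ii) Choose $F$ with $\bar F(t)\sim1/\pi(t)$. By Karamata's theorem, $t\bar F(t)/\mu(t)\to1-\alpha>0$. Take the waiting times provided by Theorem 2. For $0<\alpha<1$, $\bar F(t)N(t)$ converges in law to a positive multiple of a Mittag-Leffler variable ([7], Section XI.5).

For $\alpha=0$, we have $E[\tau_1;\tau_1\le t]=\mu(t)-t\bar F(t)=o(t/\pi(t))$. So, for $n\sim y\pi(t)$,

$$P(N(t)\ge n)=P\big(\max_{1\le j\le n}\tau_j\le t\big)+o(1)\to e^{-y}.\qquad∎$$

REMARK. In Theorem 1 (ii), the counts converge in law along a sequence. The family $N(t_{[t]})$ satisfies Condition B with a continuous parameter, so the characterization is exact for that condition. Requiring the counts (1.1) themselves to converge along the whole half-line is more restrictive. Theorem 3 (ii) gives counterexamples under that requirement, with exponential and Mittag-Leffler limits. We do not determine all limit laws that admit one.

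## Appendix

PROOF OF THE LAST ASSERTION OF THEOREM 2. Widely separated sample sizes use essentially disjoint annuli around $x$. We let the observations in each annulus trigger the waiting times in one range of values, without changing the law of either sequence.

*Step 1. Scales.* Since (b) fails, there are $c_*>0$ and $t_k\uparrow\infty$ such that

$$c_*\le\pi_k\bar F(t_k)\le1,\qquad \pi_k=t_k/\mu(t_k)\to\infty.$$

For large $k$, choose a prime $\ell_k\in[\pi_k/20,\pi_k/8]$ and put $r_k=h_{\ell_k}^{1/2}$. Passing to a subsequence, we may assume that the $\ell_k$ are distinct, $F(t_1)>0$, $r_1<1$, $f>0$ within distance $2r_1$ of $x$, and

$$\bar F(t_{k+1})\le\bar F(t_k)/2,\qquad r_{k+1}\le h_{\ell_k}/k.$$

Set

$$A_0=\{y:\|y-x\|>r_1\},\qquad A_k=\{y:r_{k+1}<\|y-x\|\le r_k\},$$

$$B_0=(0,t_1],\qquad B_k=(t_k,t_{k+1}].$$

Put $P_k=P(X_1\in A_0\cup\dots\cup A_k)$, so that $0<P_k\uparrow1$.

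*Step 2. Independent levels.* For $k\ge0$ and $j\in\mathbb Z$, take independent variables $\zeta_{kj}$ and $X_{kj}$. Here $\zeta_{kj}$ is Bernoulli with mean $P(X_1\in A_k)/P_k$, and $X_{kj}$ has the law of $X_1$ given $X_1\in A_k$. Then $\zeta_{0j}=1$, and a telescoping product gives

$$P(\zeta_{lj}=0\text{ for all }l>k)=P_k.$$

We may therefore realize the data as $X_j=X_{kj}$, where $k$ is the largest level with $\zeta_{kj}=1$.

Similarly, let $\tau_{kj}$ be further independent variables with law $F$ conditioned on $B_k$. Put $\tau_j=\tau_{kj}$ for the largest $k$ with $\eta_{kj}=1$, where $\eta_{0j}=1$. The $\tau_j$ will be independent with law $F$ provided that the $\eta_{kj}$, $k\ge1$, are independent of one another and of the $\tau_{kj}$, and are Bernoulli with means

$$b_k=1-F(t_k)/F(t_{k+1}).$$

Step 1 gives $c_*/(2\pi_k)\le b_k\le1/\pi_k$. Hence

$$\rho_k:=1-(1-b_k)^{\ell_k}\in[1-e^{-c_*/40},\,1/8].$$

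*Step 3. The coupling.* Let $R\ge2$ be a constant to be chosen in Step 7. For $k\ge1$, divide $\mathbb Z$ into blocks of length $\ell_k$, using an independent uniform phase $V_k$ modulo $\ell_k$. For each block $\Gamma$, let $I_\Gamma$ be the coin of mean $\rho_k$ formed from

$$\xi_{kj}=\zeta_{kj}1\{\|X_{kj}-x\|\le Rh_{\ell_k}\},\qquad j\in\Gamma.$$

If $I_\Gamma=0$, put $\eta_{kj}=0$ throughout the *next* block. If $I_\Gamma=1$, draw the $\eta_{kj}$ in the next block as independent Bernoulli variables of mean $b_k$, conditioned on not all being zero. Auxiliary variables are attached to the first sites of blocks, as before.

Given $V_k$, the coins are independent with mean $\rho_k$. Hence the $\eta_{kj}$, $j\in\mathbb Z$, are independent Bernoulli variables with mean $b_k$, also conditionally on $V_k$. Different levels are independent, so the requirement of Step 2 is met.

The waiting times are stationary. They are ergodic because the $\ell_k$ are distinct primes, so that the phases form an ergodic rotation. They are predictable because each coin acts only on the next block.

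*Step 4. A formula for the mean.* Write $N=N(t_k)$ and $\ell=\ell_k$. Markov's inequality, applied to $\sum_{j=1}^{n+1}\min(\tau_j,t_k)$, gives the first bound below. Wald's identity and $\sum_{j=1}^{N+1}\min(\tau_j,t_k)\le2t_k$ give $EN\le2\pi_k$, and hence the second:

$$P(N\le n)\le(n+1)/\pi_k,\qquad P(N\ge n)\le2\pi_k/n. \tag{A.1}$$

By Lemma 2.1, Hölder's inequality and (A.1),

$$E|G_N|^{3/2}\le C\sum_{j\ge0}P(2^j\le N<2^{j+1})^{1/4}\le C. \tag{A.2}$$

Since $EG_n=0$ and $EG_n^2\le1$, (A.1) also gives

$$|E[G_n;N>n]|\le C\min(n/\ell,\ell/n)^{1/2}. \tag{A.3}$$

Now $E(G_{n+1}-G_n\mid\mathcal F_n)=-d_nG_n$ and $\{N>n\}\in\mathcal F_n$. Sum the increments up to $\min(N,m)$ and let $m\to\infty$, using (A.2) and (A.3). We obtain

$$EG_N=-\sum_{n\ge1}d_nE[G_n;N>n]. \tag{A.4}$$

Fix $L\ge4$. By (2.2) and (A.3), the terms with $n\notin[\ell/L,L\ell]$ contribute at most $CL^{-1/2}$ in absolute value.

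*Step 5. Reduction to one level.* Put

$$Y_i=\zeta_{ki}K_i(x,X_{ki}),\qquad G_n'=s_n^{-1}\sum_{i=1}^nc_i(Y_i-EY_i).$$

We have

$$K_i(x,X_i)-Y_i=K_i(x,X_i)1\{X_i\notin A_k\}-Y_i1\{\zeta_{li}=1\text{ for some }l>k\}.$$

The last indicator is independent of $Y_i$. Therefore

$$h_i^pE\{K_i(x,X_i)-Y_i\}^2\le C\int_{\|u\|\le r_{k+1}/h_i}K^2+C\int_{\|u\|>r_k/h_i}K^2+C(1-P_k).$$

The right side is bounded. By (2.1) and Step 1, it tends to zero uniformly for $\varepsilon\ell\le i\le L\ell$, for each $\varepsilon>0$. The differences are independent over $i$, and $\sum_{i\le n}c_i^2h_i^{-p}\le Cs_n^2$. Thus (2.2) yields

$$\limsup_{k\to\infty}\max_{\ell/L\le n\le L\ell}E(G_n-G_n')^2\le C(\varepsilon L)^{1/\beta}.$$

As $\varepsilon$ is arbitrary, the left side is zero. By (A.4),

$$EG_N\ge\Sigma_k-CL^{-1/2}+o(1),\qquad \Sigma_k=-\sum_{\ell/L\le n\le L\ell}d_nE[G_n';N>n]. \tag{A.5}$$

*Step 6. An exact covariance.* If $\eta_{kj}=1$, then $\tau_j>t_k$. Hence $\{N>n\}=D_n\cap H_n$, where

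$$D_n=\{\eta_{kj}=0\text{ for }1\le j\le n+1\}$$

and $H_n$ is the event that $T_{n+1}\le t_k$ when the waiting times are computed with level $k$ deleted. The event $H_n$ is independent of all variables of level $k$.

Condition on $V_k$. For a block $\Gamma$, let $w_\Gamma$ be the probability, given $I_\Gamma=1$, that the next block contains a site $j\in[1,n+1]$ with $\eta_{kj}=1$. Given also the coins and all the $\zeta_{kj},X_{kj}$, the probability of $D_n$ is $\prod_\Gamma(1-w_\Gamma I_\Gamma)$. By Step 3,

$$\prod_\Gamma(1-\rho_kw_\Gamma)=P(D_n\mid V_k)=P(D_n).$$

Put $g_i=\operatorname{Cov}(Y_i,\xi_{ki})$, and let $\Gamma(i)$ be the block containing $i$. Independence of the blocks and Lemma 2.5 give

$$\operatorname{Cov}(Y_i,1_{D_n}\mid V_k)=-\kappa g_iP(D_n)\frac{w_{\Gamma(i)}}{1-\rho_kw_{\Gamma(i)}}.$$

Let $e_{in}$ be the mean of the last fraction over $V_k$. Then

$$-E[G_n';N>n]=\kappa P(N>n)\,s_n^{-1}\sum_{i=1}^nc_ig_ie_{in}. \tag{A.6}$$

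We have $w_{\Gamma(i)}=0$ unless a block starts in $(i,n+1]$, and $w_{\Gamma(i)}=1$ if $n\ge i+2\ell$. Hence

$$0\le e_{in}\le2\min(1,n/\ell),\qquad e_{in}\ge1\quad\text{if }n\ge i+2\ell. \tag{A.7}$$

*Step 7. Positivity.* Since $K$ may change sign, some $g_i$ may be negative. However, $|g_i|\le E|Y_i|\le C_1$, with $C_1$ independent of $R$. Moreover, uniformly in $i$,

$$g_i=f(x)\int_{r_{k+1}/h_i<\|u\|\le Rh_\ell/h_i}K(u)\,du+o(1).$$

Let $\delta\in(0,\frac12)$, and suppose that

$$\int_{\|u\|>R\delta^{1/p}}|K(u)|\,du\le\tfrac14. \tag{A.8}$$

By (2.1), $g_i\ge f(x)/2$ for $\delta\ell\le i\le L\ell$ and large $k$.

Put $\Lambda_k=\kappa(\ell h_\ell^p)^{1/2}$, and substitute (A.6) into $\Sigma_k$. For large $k$, all terms with $i\ge\delta\ell$ are nonnegative. For $3\ell\le n<4\ell$, (A.1) gives $P(N>n)\ge\frac12$. By (2.1)–(2.3) and (A.7), these $n$, with $\ell/2\le i\le\ell$, contribute at least $C_2\Lambda_k$.

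For the remaining terms, (2.1) and (2.3) give

$$s_n^{-1}\sum_{i\le\min(n,\delta\ell)}c_i\le C(\ell h_\ell^p)^{1/2}\max(1,n/\ell)^{1/2}(\delta\ell/n)^{a/2}.$$

By (A.1) and (A.7), the terms with $i<\delta\ell$ therefore contribute, in absolute value, at most

$$C\Lambda_k\delta^{a/2}\Big\{\sum_{n\le\ell}\frac1n\Big(\frac n\ell\Big)^{1-a/2}+\sum_{n>\ell}\frac1n\Big(\frac\ell n\Big)^{(1+a)/2}\Big\}\le C_3\Lambda_k\delta^{a/2}.$$

The constants $C_2$ and $C_3$ do not depend on $\delta$, $R$ or $L$. Choose $\delta$ with $C_3\delta^{a/2}\le C_2/2$, and then $R$ satisfying (A.8). This fixes the coupling, and $\Sigma_k\ge C_2\Lambda_k/2$ for large $k$.

Since $E\xi_{kj}\asymp h_\ell^p$, Lemma 2.5 gives $\Lambda_k\ge\Lambda>0$ for large $k$, with $\Lambda$ independent of $L$. Letting $k\to\infty$ and then $L\to\infty$ in (A.5), we obtain

$$\liminf_{k\to\infty}EG_{N(t_k)}\ge C_2\Lambda/2>0.$$

By (A.2), the variables $G_{N(t_k)}$ are tight and uniformly integrable, so each of their limit laws has positive mean. By (2.4), the same holds for the limit laws of $Z_{N(t_k)}$, which is also tight. ∎
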